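# On the simultaneous sparsity of representations of arbitrary signals from redundant dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval and Nielsen proved that a highly sparse representation is the sparsest one for all admissible sparsity measures at once. The signals with such a representation form a set of measure zero. We treat all signals. We first prove an inequality for the largest Basis Pursuit coefficients which holds for every signal and contains their theorem. We then characterize the dictionaries in which every signal has one representation that is sparsest, up to a constant factor, for all admissible measures. For highly redundant dictionaries in general position the factor is necessarily unbounded, and we find its smallest possible order. In contrast, it is bounded independently of the dimension for all totally unimodular matrices, and for random sparse binary dictionaries of any polynomial redundancy.

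## 1 Introduction

Methods based on sparse decompositions start by choosing a sparsity measure, and the choice is usually made for computational convenience. One would like to know that little depends on it. Gribonval and Nielsen [9] showed that nothing does when the signal is a combination of very few atoms. They identified the main limitation of this result themselves: such signals have probability zero under the priors they consider. In this paper we make no assumption on the signal.

A **dictionary** is an $N\times K$ real or complex matrix $\mathbf D$ with unit columns, called atoms. A signal is a vector $y$ in their span, and a representation of $y$ is a solution of $\mathbf Dx=y$. The class $\mathcal M$ of **admissible** functions consists of the nonzero non-decreasing $f:[0,\infty)\to[0,\infty)$ such that $f(0)=0$ and $f(t)/t$ is non-increasing. We write

$$\|x\|_f:=\sum_k f(|x_k|),\qquad |y|_f:=\inf\{\|x\|_f:\mathbf Dx=y\}.$$

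The subscripts $0$ and $1$ refer to the number of nonzero entries and to the $\ell^1$ norm. The **strong sparsity number** $m_1(\mathbf D)$ is the largest $m\le K$ such that every $x$ with $\|x\|_0\le m$ is the unique $\ell^1$-sparsest representation of $\mathbf Dx$.

For a general signal the exact minimizers depend on $f$, so we compare costs. Call $x$ **$C$-universal** if

$$\|x\|_f\le C\,|\mathbf Dx|_f\quad\text{for all } f\in\mathcal M .$$

The **universality constant** $U(\mathbf D)$ is the infimum of the $C$ for which every signal has a $C$-universal representation. Two questions arise:

1/ how close to universal is the $\ell^1$-sparsest (Basis Pursuit) representation of an arbitrary signal?

2/ for which dictionaries is $U(\mathbf D)$ bounded independently of dimension and redundancy?

Our first result answers the first question. Here $|x|^\star$ is the decreasing rearrangement of $|x|$.

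**Theorem 1.** *Let $1\le m\le m_1(\mathbf D)$, let $y$ be any signal, and let $x$ be an $\ell^1$-sparsest representation of $y$. For every representation $x'\ne x$ and every $f\in\mathcal M$,*

$$\sum_{k=1}^m f(|x|^\star_k)<\|x'\|_f. \tag{1}$$

*In particular, $x$ is $\max(1,\|x\|_0/m)$-universal. Hence $U(\mathbf D)\le N/m_1(\mathbf D)$ in the real case and $U(\mathbf D)\le 2N/m_1(\mathbf D)$ in the complex case.*

The case $\|x\|_0\le m$ is Theorem 1 of [9]. For $K\geq 2N$, the ratio $N/m_1(\mathbf D)$ is at least of order $\min(N,\log(K/N))$ [6, Ch. 10]. Theorem 1 therefore leaves the second question open for highly redundant dictionaries. Our main result shows that the answer there depends on exact linear relations between the atoms.

A dictionary is in **general position** if any $N$ atoms are linearly independent. Given integers $n<K$, put

$$R:=K/n,\qquad d:=\lceil 10^{-4}\log R\rceil,\qquad N:=dn. \tag{2}$$

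Divide the $N$ coordinates into $d$ groups of size $n$. In the **random sparse binary dictionary**, each atom has one entry $1/\sqrt d$ in each group and is zero elsewhere. All the positions are independent and uniform. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

**Theorem 2.**

1. *Let $L:=\log(K/N)$ satisfy $3\le L\le cN$. Every real dictionary in general position has $U(\mathbf D)\ge cL/\log L$. If the atoms are independent and uniform on the sphere, then $U(\mathbf D)\le CL/\log L$ with probability tending to one as $N\to\infty$.*
2. *Fix $\varepsilon>0$ and let $K\ge n^{1+\varepsilon}$. With probability tending to one as $n\to\infty$, the random sparse binary dictionary satisfies, over the reals,*
$$m_1(\mathbf D)\ge \frac{cN}{\log(K/N)}\qquad\text{and}\qquad U(\mathbf D)\le C(1+1/\varepsilon).$$
3. *Every real totally unimodular matrix (all minors in $\{0,\pm1\}$, columns not normalized) has $U(\mathbf D)\le 24$. This remains true for the weighted costs $\sum_k w_kf(|x_k|)$, with any fixed weights $w_k>0$.*

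Thus some dictionaries have a strong sparsity number of optimal order and, for every signal, a single representation that solves all the sparsest representation problems within a constant factor. When $K$ is a fixed power of $N$ larger than one, no dictionary in general position has the second property.

The equivalence of $\ell^0$ and $\ell^1$ minimization for highly sparse signals was studied in [5] and in the works cited in [9]. For arbitrary signals, the closest results we know are the following. Canonical coefficients in localized frames are nearly sparsest for several measures [10]. Frames with a restricted isometry property of order proportional to $N$ behave like bases for nonlinear approximation [11]. Instance optimality [3, 18] controls the error of Basis Pursuit under a stability hypothesis, and a bound of order $N/m$ can be deduced from it. Inequality (1) needs no such hypothesis and has constant one. In network design, Goel and Post [8] constructed one tree which is nearly optimal for all concave costs when there is a single sink. Applied to incidence matrices, part 3 gives one flow, not necessarily on a tree, for arbitrary supplies and demands of a single commodity.

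The paper is organized as follows. Section 2 proves Theorem 1 and discusses its sharpness. Section 3 characterizes $U(\mathbf D)$ through the two extreme measures, and through the kernel of $\mathbf D$. Section 4 proves Theorem 2.

## 2 Basis Pursuit for arbitrary signals

We write $z_E$ for the restriction of $z$ to $E$. By [9, Lemma 1], if $\operatorname{card}(E)\le m_1(\mathbf D)$ then

$$\|z_E\|_1<\|z_{E^c}\|_1\qquad\text{for all } z\in\operatorname{Ker}(\mathbf D),\ z\neq0. \tag{3}$$

**Lemma 1.** *With $x,x',m$ as in Theorem 1, put $a_k=|x_k|$ and $b_k=|x'_k|$. If $A\subset E$ and $\operatorname{card}(E)\le m$, then*

$$\sum_{k\in A}(a_k-b_k)<\sum_{k\notin E}b_k .$$

*Proof.* Applying (3) to $x-x'$ gives

$$\sum_A(a_k-b_k)+\sum_{E\setminus A}(b_k-a_k)<\sum_{E^c}(a_k+b_k).$$

The inequality $\|x\|_1\le\|x'\|_1$ reads

$$\sum_A(a_k-b_k)+\sum_{E\setminus A}(a_k-b_k)\le\sum_{E^c}(b_k-a_k).$$

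Add the two. ∎

*Proof of Theorem 1.* Let $E$ index the $m$ largest of the numbers $\max(a_k,b_k)$, and let $t$ be the smallest of these $m$ numbers. Put $A=\{k\in E:a_k>b_k\}$. By Lemma 1, some $b_k$ with $k\notin E$ is positive. So $t>0$, and $f(t)>0$.

Since $f(s)/s$ is non-increasing,

$$f(a_k)-f(b_k)\le(a_k-b_k)\frac{f(a_k)}{a_k}\le (a_k-b_k)\frac{f(t)}t\quad(k\in A),\qquad f(b_k)\ge b_k\frac{f(t)}t\quad(k\notin E).$$

Lemma 1 now yields $\sum_A(f(a_k)-f(b_k))<\sum_{E^c}f(b_k)$. Equivalently,

$$\sum_{k\in E}f(\max(a_k,b_k))<\|x'\|_f,$$

which implies (1).

The $m$ largest terms of $\|x\|_f$ carry at least a fraction $\min(1,m/\|x\|_0)$ of the sum, which gives the universality bound. Finally, fix the signs or phases of an $\ell^1$ minimizer and minimize over the moduli. This is a linear program with $N$ real equality constraints, or $2N$ in the complex case. A basic optimal solution has at most that many nonzero entries. ∎

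The factor $N/m_1$ is essentially exact for Basis Pursuit in every redundant real dictionary in general position. Indeed, some $x'$ with at most $m_1+1$ nonzero entries is not the unique $\ell^1$ minimizer. The polytope of minimizers then has a vertex $x\ne x'$, and $\|x\|_0\ge N-m_1$ by general position. In the next example, no other method does much better.

*Example 1.* Let $N$ be a large prime and let $\mathbf D$ be the Dirac/Fourier dictionary. Since $m_1(\mathbf D)\ge c\sqrt N$ [9, Lemma 4], we have $U(\mathbf D)\le C\sqrt N$.

By Poisson summation, $\gamma_j=\sum_{l\in\mathbb Z}e^{-\pi(j+lN)^2/N}$ is its own discrete Fourier transform, so $z=(\gamma,-\gamma)$ lies in the kernel. Let $S$ consist of the indices, in both halves, within $\sqrt{N\log N}$ of zero modulo $N$. For $y=\mathbf Dz_S$ we have $|y|_1\le\|z_{S^c}\|_1\le1/N$, whereas $\|z_S\|_1\ge1$. The dictionary is in general position [16], so every other representation has more than $N-\operatorname{card}(S)$ nonzero entries. Hence $U(\mathbf D)\ge c\sqrt{N/\log N}$.

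## 3 A characterization of universality

Let $U_{01}(\mathbf D)$ be defined like $U(\mathbf D)$, but using only the $\ell^0$ and $\ell^1$ measures. For an individual signal, optimality for these two says little about the others.

*Example 2.* In $\mathbb R^{2n+1}$, put $y=\sum_{k\le n}e_k$ and $v=y-n^{-2}\sum_{n<k\le2n}e_k$. Take the atoms $e_1,\dots,e_{2n}$ and $g_\pm=v/(2n)\pm\beta e_{2n+1}$, with $\beta$ chosen to normalize them. The kernel is a line, and

$$y=\sum_{k\le n}e_k=ng_++ng_-+n^{-2}\sum_{n<k\le2n}e_k.$$

The first representation is the unique $\ell^0$-sparsest and the unique $\ell^1$-sparsest one. For $f(t)=\sqrt t$ it costs $n$, while the second costs $2\sqrt n+1$.

When the hypothesis is made for all signals, however, the two extreme measures control all the others. Let $\Gamma(\mathbf D)$ be the infimum of the $\gamma$ such that, for every $z\in\operatorname{Ker}(\mathbf D)$ and every index set $S$, there is $z'\in\operatorname{Ker}(\mathbf D)$ with

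$$\|z'\|_0\le\gamma\operatorname{card}(S),\qquad\|z-z'\|_1\le\gamma\|z_{S^c}\|_1. \tag{4}$$

The usual null space condition corresponds to $z'=0$ and small $S$.

**Theorem 3.** *For every real or complex matrix $\mathbf D$,*

$$U_{01}(\mathbf D)\le U(\mathbf D)\le12\,U_{01}(\mathbf D),\qquad |U_{01}(\mathbf D)-\Gamma(\mathbf D)|\le1 .$$

*The same holds for weighted costs, with cardinality replaced by total weight.*

Condition (4) is a form of $K$-closedness in the sense of Pisier [14]. The selection of scales below follows the fundamental lemma of interpolation theory [4]. A similar layering is used in [8].

*Proof.* The inequality $U_{01}\le U$ is clear. Fix $\alpha>U_{01}$ and a signal $y$. Set $\lambda=1+\sqrt2$ and, for real $t\geq 0$,

$$\sigma(t):=\min\{\|x_{S^c}\|_1:\mathbf Dx=y,\ \operatorname{card}(S)\le t\}.$$

Put $t_0=0$ and $\sigma_j=\sigma(\lambda t_j)$. While $\sigma_j>0$, let $t_{j+1}$ be the least $t$ with $\sigma(t)<\sigma_j/\lambda$. Then

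$$t_{j+1}>\lambda t_j,\qquad \sigma_{j+1}<\sigma_j/\lambda.$$

Since $\sigma$ takes finitely many values, the construction ends with some $\sigma_J=0$.

Choose vectors $b_j$ with $\|b_j\|_0\le\lambda t_j$ and $|y-\mathbf Db_j|_1\le\sigma_j$. In particular $b_0=0$ and $\mathbf Db_J=y$. By the choice of $\alpha$, the signal $\mathbf D(b_j-b_{j-1})$ has a representation $u_j$ with

$$\|u_j\|_0\le\alpha\lambda(t_j+t_{j-1}),\qquad\|u_j\|_1\le\alpha(\sigma_j+\sigma_{j-1}).$$

Then $x=\sum_{j=1}^Ju_j$ represents $y$. As $1+2/(\lambda-1)=\lambda$, summing geometric series gives

$$\sum_{i\le j}\|u_i\|_0\le\alpha\lambda^2t_j,\qquad\sum_{i>j}\|u_i\|_1\le\alpha\lambda\sigma_j. \tag{5}$$

Consider first $f_\tau(s)=\min(s,\tau)$ and any representation $x'$ of $y$. Let $t=\operatorname{card}\{k:|x'_k|>\tau\}$, and take the largest $j$ with $t_j\le t$. Then $\sigma_j\le\lambda\sigma(t)$, so (5) gives

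$$\|x\|_{f_\tau}\le\alpha\lambda^2(\tau t+\sigma(t))\le\alpha\lambda^2\|x'\|_{f_\tau}.$$

On any finite set, a concave admissible function agrees with a nonnegative combination of the $f_\tau$, by piecewise linear interpolation. The bound therefore holds for every concave admissible function.

For general $f\in\mathcal M$, set $\bar f(0)=0$ and $\bar f(s)=\inf_{t>0}f(t)(1+s/t)$ for $s>0$. This function is concave and admissible, and $f\le\bar f\le2f$. Since $2\lambda^2<12$, we obtain $U\le12U_{01}$.

Next, given $z\in\operatorname{Ker}(\mathbf D)$ and $S$, the signal $\mathbf Dz_S=-\mathbf Dz_{S^c}$ has a representation $u$ with $\|u\|_0\le\alpha\operatorname{card}(S)$ and $\|u\|_1\le\alpha\|z_{S^c}\|_1$. So $z'=z_S-u$ satisfies (4) with $\gamma=\alpha+1$.

Conversely, let $x^0$ and $x^1$ be $\ell^0$- and $\ell^1$-sparsest representations of $y$. Apply (4) to $z=x^0-x^1$ and the support of $x^0$. The representation $x^0-z'=x^1+(z-z')$ is within a factor $\gamma+1$ of optimal for both measures. All these steps are unchanged by weights. ∎

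## 4 Universality constants of redundant dictionaries

By Theorem 3, it suffices to estimate $U_{01}$. In this section all coefficients are real, and $x^0,x^1$ keep the meaning just given to them.

### 4.1 Dictionaries in general position

*Proof of Theorem 2, part 1.* For the lower bound we adapt the packing argument of [6, Ch. 10]. Let $u>U_{01}(\mathbf D)$ and $k=\lfloor N/(2u+2)\rfloor$. If $k=0$, then $u\ge N/4$ and we are done. Otherwise $N/(4u+4)\le k\le N/4$.

If $\|x\|_0\le2k$, then by general position $x$ is the only representation of $\mathbf Dx$ with at most $2uk$ nonzero entries. Consequently $\|x\|_1\le u|\mathbf Dx|_1$.

There are at least $(K/4k)^{k/2}$ index sets of size $k$ whose pairwise intersections have size less than $k/2$ [6, Lemma 10.12]. The images of their indicator vectors lie in the ball of radius $k$ for the norm $|\cdot|_1$, at mutual distances greater than $k/u$. Comparing volumes gives

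$$(K/4k)^{k/2}\le(2u+1)^N.$$

Hence $L\le8(u+1)\log(2u+1)$, and $u\ge cL/\log L$.

For the upper bound, let $G$ have independent $\mathcal N(0,1/N)$ entries. Since $L\le cN$, all its column norms lie in $[1/2,2]$ with probability tending to one. Normalization then changes $U_{01}$ by a factor of at most $4$, so we may work with $G$.

Put $u=C_1L/\log L$, with $C_1$ a large constant. If $|y|_0\ge N/u$, a basic $\ell^1$ minimizer is within a factor $u$ for both measures. So assume $1\le|y|_0\le k:=\lfloor N/u\rfloor$.

The extreme singular values of an $N\times2k$ submatrix satisfy

$$\Pr(s_{\max}>2+t)\le e^{-Nt^2/2},\qquad\Pr(s_{\min}<\delta)\le(2e\delta)^{N/2},$$

since $2k\le N/2$; see [12, Section 10 and Appendix A]. There are at most $(eK/2k)^{2k}\le e^{(a-1)N}$ such submatrices, where $a=2+2L/u$. So, with probability at least $1-2e^{-N}$, all their singular values lie between

$$\delta=e^{-2a}/(2e)\quad\text{and}\quad\beta=2+\sqrt{2a}.$$

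Let $z=x^0-x^1$ and let $S$ be the support of $x^0$. Split $S^c$ into successive blocks $S_1,S_2,\dots$ of size $k$, in decreasing order of $|z|$. Then

$$\|z_S\|_1\le\sqrt k\,\|z_{S\cup S_1}\|_2\le\frac\beta\delta\sqrt k\sum_{j\ge2}\|z_{S_j}\|_2\le\frac\beta\delta\|z_{S^c}\|_1 .$$

It follows that $\|x^0\|_1\le(\beta/\delta)|y|_1$. Finally, $\beta/\delta\le Ce^{5L/u}\le C\sqrt L\le u$ when $C_1$ is large. Thus $U_{01}(G)\le u$. ∎

### 4.2 Integer representations

An integer vector satisfies $\|v\|_0\le\|v\|_1$. This is the link between the two extreme measures in the remaining proofs.

*Proof of Theorem 2, part 3.* Let $y\ne0$, $k=|y|_0$, $h=2|y|_1/k$ and $z=(x^1-x^0)/h$. By total unimodularity, the polytope

$$\{v:\mathbf Dv=0,\ \lfloor z_i\rfloor\le v_i\le\lceil z_i\rceil\text{ for all }i\}$$

has integer vertices [15, Ch. 19]. Write $z$ as the expectation of a random vertex $v$, and put $x=x^0+hv$.

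Off the support of $x^0$ we have $\mathbb E|x_i|=|x^1_i|$, and on it $\mathbb E|x_i-x_i^1|\le h/2$. Some outcome therefore has $\|x\|_1\le|y|_1+kh/2=2|y|_1$. Its nonzero entries off the support of $x^0$ have modulus at least $h$, so $\|x\|_0\le k+2|y|_1/h=2k$. Thus $U_{01}\le2$, with or without weights, and Theorem 3 applies. ∎

Approximate integrality is enough, and it may fail completely at the scales where (3) applies.

**Lemma 2.** *Assume that every $y\in\mathbf D\mathbb Z^K$ has a representation $v\in\mathbb Z^K$ with*

$$\|v\|_1\le g\,\big(|y|_1+m_1(\mathbf D)\big). \tag{6}$$

*Then $U_{01}(\mathbf D)\le3g+1$.*

*Proof.* Let $y$ be any signal and $k=|y|_0$. If $k\le m_1(\mathbf D)$, then $x^0$ is optimal for both measures.

Otherwise put $h=|y|_1/k$. Rounding gives $x^0=ha+r$, with $a\in\mathbb Z^K$, $\|r\|_0\le k$ and $\|r\|_1\le kh/2$. Then $|\mathbf Da|_1\le3k/2$, so $\mathbf Da$ has an integer representation $v$ with $\|v\|_0\le\|v\|_1\le3gk$. The representation $hv+r$ of $y$ satisfies both required bounds. ∎

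### 4.3 Sparse binary dictionaries

We prove part 2 of Theorem 2 by verifying (6). We use the notation (2) and the zero-one matrix $A=\sqrt d\,\mathbf D$, which has the same $m_1$ and $U$. We assume that $n$ is large in terms of $\varepsilon$. Since $R\ge n^\varepsilon$, both $d$ and $\log N$ are $O_\varepsilon(\log R)$. Write $[n]=\{1,\dots,n\}$. Rows are indexed by $(t,i)\in[d]\times[n]$, and each column is identified with an element of $\Omega=[n]^d$.

**Lemma 3.** *With probability tending to one, $m_1(A)\ge cn$ and each row of $A$ contains at most $2R$ ones.*

*Proof.* The second assertion fails with probability at most $Ne^{-R/3}$, by Chernoff's bound.

For the first, we use the following result [2; 6, Ch. 13]: if every set of $j\le2m$ columns meets at least $7dj/8$ rows, then $m_1(A)\ge m$. Expose the $dj$ positions of $j$ columns one at a time. Each repeats an earlier row with conditional probability at most $j/n$. The probability that some set of $j$ columns fails is therefore at most

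$$\binom Kj2^{dj}(j/n)^{dj/8}\le\big[eR\,2^d(j/n)^{d/8-1}\big]^j .$$

Since $R\le e^{10^4d}$, the bracket is at most $2^{-d}$ when $j/n$ is below a small absolute constant. Sum over $j$. ∎

The main task is to write prescribed integer vectors exactly as short sums of columns. We use the minimal fragment argument of Park and Pham [13], which builds on [1, 7]; see also [17]. We include its proof because we need the tail bound in $s$.

**Lemma 4.** *Let $H$ be a random $\ell$-element subset of a finite set $X$, with $\Pr(T\subset H)\le q^{\operatorname{card}(T)}$ for all $T$, where $64q<1$. Let $\mathcal H$ be the family of its possible values. Let $V$ be the union of $r=\lfloor\log_2\ell\rfloor+1$ independent sets $V_0,\dots,V_{r-1}$, each containing every point independently with probability $64q$. Then, for all integers $s\ge0$,*

$$\Pr\Big(\min_{G\in\mathcal H}\operatorname{card}(G\setminus V)>s\Big)\le e^{-(s+1)} .$$

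*Proof.* Put $\mathcal G_0=\mathcal H$ and $b_i=\ell/2^i$. At step $i$, consider the inclusion-minimal members of $\{G\setminus V_i:G\in\mathcal G_i\}$. Those of size at most $b_i/2$ form $\mathcal G_{i+1}$, and the others are discarded.

Condition on $\mathcal G_i$. Consider the pairs $(W,T)$ for which $T$ is a minimal member of size $j$ when $V_i=W$. Since $T$ is disjoint from $W$,

$$\Pr(V_i=W)\,q^j\le64^{-j}\Pr(V_i=W\cup T).$$

For each possible union $Z=W\cup T$, fix a set $G_Z\in\mathcal G_i$ contained in $Z$. Then $G_Z\setminus W\subset T$, and minimality forces $T\subset G_Z$. Each $Z$ thus comes from at most $2^{b_i}$ pairs.

Sets of size $j$ are discarded only at the step with $b_i/2<j\le b_i$. The expected sum of $q^j$ over them is therefore at most $2^{b_i}64^{-j}\le16^{-j}$.

On the event in the statement, every set appearing in the procedure has size greater than $s$. As $b_r<1$, the family $\mathcal G_r$ is empty, so every member of $\mathcal H$ contains a discarded set. By the hypothesis on $H$, the sum of $q^{\operatorname{card}(T)}$ over the discarded sets is then at least one. Markov's inequality bounds the probability by $\sum_{j>s}16^{-j}\le e^{-(s+1)}$. ∎

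A **table** of height $\ell$ is an array $\nu=(\nu_{t,i})$ of nonnegative integers with $\sum_i\nu_{t,i}=\ell$ for every $t$. It is a sum of $\ell$ elements of $\Omega$, so there are at most $n^{d\ell}$ such tables. We call $\nu$ **flat** if

$$n\le\ell\le9N,\qquad\|\nu\|_\infty\le R^{0.6},\qquad\sum_{t,i}\nu_{t,i}\log^+\frac{n\nu_{t,i}}\ell\le60\,d\ell. \tag{7}$$

**Lemma 5.** *Fix a flat table $\nu$ of height $\ell$ and an integer $0\le s\le\ell$. Except with probability $2\exp(-(s+1)R^{0.3})$, there is $u\in\{0,1\}^K$ such that $\nu-Au$ is a table of height at most $s$.*

*Proof.* We first decompose $\nu$ at random into $\ell$ elements of $\Omega$. In group $t$, create $\nu_{t,i}$ tokens marked $i$, each of weight $\log^+(n\nu_{t,i}/\ell)$. Let $\Lambda_t$ be the total weight in group $t$. Then $\Lambda=\sum_t\Lambda_t\le60d\ell$.

For $t=1,\dots,d$ in turn, distribute these tokens to $\ell$ boxes, one per box. The $\lceil\ell/2\rceil$ heaviest tokens go to the $\lceil\ell/2\rceil$ currently lightest boxes, by a uniform bijection. The other tokens go to the other boxes by an independent uniform bijection. Ties are broken by a fixed rule. Box $j$ ends with a sequence of marks $a^j\in\Omega$, and the corresponding columns sum to $\nu$.

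A box in the lighter half weighs at most $2\Lambda/\ell$, and a token in the lighter half of group $t$ weighs at most $2\Lambda_t/\ell$. Consider the last time, if any, at which a given box is in the lighter half. Its final weight is at most $4\Lambda/\ell+0.6\log R$. Every box therefore satisfies

$$\prod_t\frac{n\nu_{t,a^j_t}}\ell\le e^{240d}R^{0.6}. \tag{8}$$

A uniform bijection between sets of size $h$ takes $b$ prescribed values with probability at most $(h-b)!/h!\le(e/h)^b$. Both halves have size at least $\ell/3$. So, given the past, $b$ specified boxes receive specified marks $i_1,\dots,i_b$ at step $t$ with probability at most $\prod_{p\le b}(3e\nu_{t,i_p}/\ell)$. Multiply over $t$ and use (8). The random set

$$H=\{(j,a^j):j\in[\ell]\}\subset X:=[\ell]\times\Omega$$

then satisfies the hypothesis of Lemma 4 with $q=R^{0.63}n^{-d}$, because $(3e^{241})^d\le R^{0.03}$. Also $128q\le1$, since $n^d\ge R$.

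Now extend the columns of $A$ to an infinite independent sequence, and give each column an independent uniform label in $[\ell]$. Take the first $P$ of them, where $P$ is an independent Poisson variable of mean $K/2$. They form a Poisson process on $X$, whose intensity at each point is

$$\frac K{2\ell n^d}\ge\frac R{18d\,n^d}.$$

A process of intensity $128q$ occupies each point independently with probability at least $64q$. By splitting our process, we can therefore find in it $\lceil R^{0.3}\rceil$ independent copies of the set $V$ of Lemma 4. Except with probability $\exp(-(s+1)R^{0.3})$, it contains all but at most $s$ points of some value of $H$.

These points come from distinct columns, which belong to $A$ unless $P>K$. That event has probability at most $e^{-K/6}\le\exp(-(s+1)R^{0.3})$. Take $u$ to be the indicator of these columns. ∎

*Proof of Theorem 2, part 2.* Let $\mathbf 1$ be the array of ones. With probability tending to one, the following holds.

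**(∗)** *Let $B\in[d]$, and let $\rho$ be a table of height $h$ such that $B\mathbf 1+\rho$ is flat. Then $B\mathbf 1+\rho=Au+\rho'$, where $u\in\{0,1\}^K$ and $\rho'$ is a table of height at most $hR^{-0.2}$.*

Indeed, apply Lemma 5 with $s=\lfloor hR^{-0.2}\rfloor$. The probability of failure is at most

$$\sum_{h\ge0}2d\,n^{dh}\exp\big(-(h+1)R^{0.1}/2\big)=o(1).$$

Fix a matrix $A$ satisfying (∗) and the conclusions of Lemma 3. Let $y\in A\mathbb Z^K$, with $|y|_1$ now computed in $A$.

*Step 1: rounding.* Take an $\ell^1$-sparsest representation of $y$ with at most $N$ nonzero entries. Write it as $v^0+r$, where $v^0$ is obtained by rounding towards zero. Then $Ar$ is an integer array, $\|v^0\|_1\le|y|_1$ and $\|r\|_1\le\min(N,|y|_1)$. Choose $B\in[d]$ so that $k:=Bn$ satisfies

$$\|r\|_1\le k\le|y|_1+n.$$

Independently for each $j$, let $\tilde r_j$ be $\operatorname{sign}(r_j)$ with probability $|r_j|$, and zero otherwise. The array $\xi=A(r-\tilde r)$ is integral. We have $\mathbb E\|\tilde r\|_1\le k$ and $\mathbb E\|\xi\|_2^2\le dk$. Since each row has at most $2R$ ones, Hoeffding's inequality gives $\Pr(\|\xi\|_\infty>R^{0.55})\le2N\exp(-R^{0.1})$. Together with Markov's inequality, this shows that some outcome satisfies

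$$\|\tilde r\|_1\le3k,\qquad\|\xi\|_2^2\le3dk,\qquad\|\xi\|_\infty\le R^{0.55}.$$

All groups of $\xi$ have the same sum, and each has $\ell^1$ norm at most $4k$. Let $\xi^\pm$ be its positive and negative parts. Choose an array $\pi$ with entries in $\{0,\dots,4B\}$ such that $\xi^++\pi$ is a table of height $4k$. Then $\xi^-+\pi$ is a table of height at most $8k$, and $\xi$ is the difference of these two tables.

*Step 2: exact representation.* Let $\rho_0$ be either table. The table $\nu=B\mathbf 1+\rho_0$ has height $\ell\in[k,9k]$, and $\nu\le|\xi|+5B$ entrywise. The sum in (7) is at most

$$\|\nu\|_2^2/B\le(6dk+50B^2N)/B\le56dk,$$

so $\nu$ is flat. We apply (∗) repeatedly:

$$B\mathbf 1+\rho_j=Au_j+\rho_{j+1},\qquad 0\le j<J:=\Big\lfloor\frac{5\log(8N)}{\log R}\Big\rfloor+1 .$$

Note that $J\le6+5/\varepsilon$.

We must check flatness for $1\le j<J$. The table $\rho_j$ has height at most $8kR^{-0.2j}$, and $\rho_j\le\rho_0+jB$. Hence

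$$\|B\mathbf 1+\rho_j\|_\infty\le R^{0.55}+(j+5)d\le R^{0.6}.$$

Each entry $p$ of $\rho_j$ satisfies $(B+p)\log(1+p/B)\le p(1+\log R)$. The sum in (7) is thus at most $8dkR^{-0.2}(1+\log R)\le dk$, as required.

The height of $\rho_J$ is less than one, so $\rho_J=0$. Moreover, (∗) with $\rho=0$ gives $B\mathbf 1=Au_*$. Therefore

$$\rho_0=A\sum_{j<J}(u_j-u_*).$$

Comparing heights gives $\|u_j\|_1\le9k$ and $\|u_*\|_1=k$. So this integer representation has $\ell^1$ norm at most $10Jk$.

Combining the two tables with $v^0$ and $\tilde r$, we obtain an integer representation of $y$ of $\ell^1$ norm at most

$$|y|_1+3k+20Jk\le C(1+1/\varepsilon)(|y|_1+n).$$

As $m_1(A)\ge cn$, this is (6). Lemma 2 and Theorem 3 give the bound on $U(\mathbf D)$. The bound on $m_1(\mathbf D)$ follows from $n=N/d\ge N/\log(K/N)$. ∎

## 5 Conclusion and statistical perspectives

We have shown that the independence from the sparsity measure found in [9] has a quantitative form valid for every signal. In a real dictionary, Basis Pursuit achieves it within the factor $N/m_1(\mathbf D)$. The best factor for any method is determined, up to an absolute constant, by how well kernel vectors can be approximated by sparse kernel vectors.

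General position is the most favorable assumption for $\ell^0$ uniqueness, but it leaves no short kernel vectors with which to approximate. This is why it forces $U(\mathbf D)$ to grow with the redundancy. Sparse binary dictionaries have many exact relations, starting at a constant multiple of the strong sparsity number.

In Bayesian terms, $\|x\|_f$ is the energy of the prior $\exp(-\|x\|_f)$. A $C$-universal representation has energy within a factor $C$ of that of the MAP estimate, for every admissible prior. Under the hypotheses of Theorem 2, parts 2 and 3, it exists for every observation. This compares energies, and does not assert that the different MAP estimates are close as vectors.

Inequality (1) also tolerates noise. Let $x'$ be any vector, let $\eta=|y-\mathbf Dx'|_1$, and suppose that $t=|x|^\star_m>0$. Adding a vector of $\ell^1$ norm $\eta$ to $x'$ makes it an exact representation, so Lemma 1 holds in non-strict form with $\eta$ added on the right. The same proof then gives

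$$\sum_{k\le m}f(|x|_k^\star)\le\|x'\|_f+\eta\,f(t)/t .$$

One linear program thus provides lower bounds on all admissible costs of all approximate representations.

Two limitations remain. The upper bounds in Theorem 2 are existence results, and we do not know whether a representation as in part 2 can be computed in polynomial time. We also do not know whether bounded $U(\mathbf D)$ is compatible with $m_1(\mathbf D)$ of optimal order when $K/N$ tends to infinity more slowly than every power of $N$.
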